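# The Growth Rate of Private Open-Loop Experiments in Cloud-based Data-Driven Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the outsourcing scheme of Hosseinalizadeh and Monshizadeh, a cloud designs a controller from data whose inputs are masked and whose states are not. We ask whether the experiment can be designed so that the states do not reveal the state matrix. We consider randomized open-loop experiments that excite all $m$ inputs of a controllable system. Leakage is measured in total variation, uniformly in the record length, over a ball of radius $s$ of feedback-equivalent state matrices. For disturbance-free experiments from rest with exponential growth rate at most $R$, the answer depends on $m$. If $m=1$, the optimal leakage is one when $R$ is below the largest spectral radius in the ball, and zero otherwise. If $m\ge2$, it is positive for every $R$, and for large $R$ it equals $\min\{1,ms/R\}$ up to absolute constants. For $m\ge2$, a sufficiently small leakage also forces exponential growth on every finite horizon, with or without disturbance. In contrast, stable single-input systems with bounded disturbance can be hidden for $T$ steps with states of mean size $O(\sqrt T)$.

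## I. Introduction

Direct data-driven control computes a stabilizing gain from one recorded trajectory [2], and this computation can be handed to a remote service, called Cloud below. Hosseinalizadeh and Monshizadeh [1] protect the plant by applying a secret feedback transformation to the recorded inputs. They prove that many plants are consistent with what Cloud receives. The recorded states, however, are transmitted unchanged. If a stable plant is driven by independent, identically distributed zero-mean inputs, least squares recovers its state matrix from the states alone [6], whatever the key. Privacy therefore depends on the experiment as well as on the mask.

*Related studies:* Transformation-based privacy is quantified in [3] by the dimension of the adversary's uncertainty set. Weaknesses of such transformations are studied from a cryptographic viewpoint in [4], and under side knowledge of a cost function in [5]. These works do not optimize an identification experiment.

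A second class of studies concerns what a trajectory reveals. Blind identification can succeed when the unknown input has structure, such as sparsity [7]. On the defensive side, [8] trades control cost against Fisher information, and [9] obtains unidentifiability through low-rank inputs. Low-rank inputs are unavailable here, because the design in [1] needs data of full rank. To our knowledge, the least leakage achievable by a secret, fully exciting input has not been determined.

This paper studies that quantity for open-loop experiments on controllable systems. The contributions are as follows:

1. For single-input systems without disturbance, we determine the optimal leakage exactly at every growth rate.
2. For multi-input systems without disturbance, we show that the optimal growth rate for a sufficiently small leakage $\epsilon$ is $ms/\epsilon$, up to absolute constants.
3. We show that the separation between one and several inputs persists on finite horizons with disturbance.

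The proofs borrow several ideas. That noncommuting matrices can leave no distribution of directions invariant is central to Furstenberg's work [10]. Our sharp lower bound uses Gaussian integration by parts in the manner of Stein [11]. Quasi-invariant measures on loops in compact groups were obtained by Driver [12]. We need such a measure on causal filters with values in a noncompact group, and construct it by doubling orders on shrinking discs, as in [13].

*Notation:* The induced 2-norm, Frobenius norm, smallest singular value and pseudoinverse are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\sigma_{\min}(\cdot)$ and $(\cdot)^\dagger$. The total variation distance between the laws of two random objects is $\mathrm{TV}(\cdot,\cdot)\in[0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Organization:* Section II formulates the problem. Sections III and IV treat systems without and with disturbance. Section V gives two examples, and Section VI concludes.

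## II. Preliminaries and Problem Setup

### A. Preliminaries

We associate with a sequence $u$ the series $\hat u(z)=\sum_{t\ge0}u(t)z^t$. For a matrix series $\xi=\sum_k[\xi]_kz^k$, put
$$
\|\xi\|_r^2:=\sum_k\|[\xi]_k\|_{\rm F}^2\,r^{2k},\qquad |\xi|_r:=\sum_k\|[\xi]_k\|\,r^k .
$$
The norm $|\cdot|_r$ is submultiplicative, and $\|\xi\zeta\|_r\le|\xi|_r\|\zeta\|_r$. The total variation distance between two random sequences is the supremum of the distances between their finite truncations.

**Lemma 1.** The following statements hold:

(i) If $\omega$ is a standard Gaussian vector, then $\mathrm{TV}(\omega+a,\omega)\le\|a\|/2$.

(ii) If $\Omega\in\mathbb R^{m\times m}$ has independent standard Gaussian entries, then $\mathbb E\|\Omega\|\le2\sqrt m$ and $\Pr(\|\Omega\|>2\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$.

*Proof.* Statement (i) follows from Pinsker's inequality. For (ii), see [14, Sec. II]. $\square$

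### B. Problem setup

Consider the system
$$
x(t+1)=A_\star x(t)+B_\star u(t),\qquad x(0)=0, \tag{1}
$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Let $X_0$, $X_1$ and $U_0$ have columns $x(t)$, $x(t+1)$ and $u(t)$ for $0\le t<T$. In [1], the designer draws a key $(F_1,G_1)$ and sends Cloud
$$
\mathcal I_T:=(X_0,X_1,V_0),\qquad V_0:=(I+G_1)^{-1}(U_0-F_1X_0).
$$
From data of full rank, Cloud computes $A_\star+B_\star F_1$ and $B_\star(I+G_1)$. Hence it learns $A_\star$ modulo $\operatorname{im}B_\star$. We ask whether the rest of $A_\star$ can be hidden, and so consider the family
$$
B_\star=B,\qquad A_\star=A_F:=A+BF,\qquad F\in\mathcal F:=\{F\in\mathbb R^{m\times n}:\|F\|\le s\}.
$$

**Assumption 1.** The pair $(A,B)$ is controllable, $B^\top B=I$, and $s>0$.

The condition $B^\top B=I$ is a choice of input coordinates, under which $\|A_F-A\|=\|F\|$. We denote by $\rho$ the largest spectral radius of $A_F$ over $\mathcal F$. It is positive because $\operatorname{tr}A_F$ is not constant.

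**Assumption 2.** The input is a secret random sequence such that:

- A2.1. Its law is public and does not depend on $F$.
- A2.2. The vectors $u(0),u(1),\dots$ span $\mathbb R^m$ almost surely.

A2.1 says that the experiment is run in open loop. A2.2 is necessary for the rank condition in [1, Assumption 1]. Both assumptions are in force throughout.

A *design* consists of such an input and a rule for the key, which may be any randomized function of the data. It has *rate at most $R$* if $\limsup_t\|u(t)\|^{1/t}\le R$ almost surely. Bounded inputs have rate at most one. The *leakage* of a design is
$$
\varepsilon_T:=\sup_{F,F'\in\mathcal F}\mathrm{TV}\big(\mathcal I_T\text{ under }F,\ \mathcal I_T\text{ under }F'\big),\qquad \varepsilon_\infty:=\sup_T\varepsilon_T .
$$
Thus Cloud decides between two equally likely candidates correctly with probability at most $(1+\varepsilon_T)/2$.

**Problem 1.** For $R>0$, determine $\mathcal L(R)$, the infimum of $\varepsilon_\infty$ over all designs of rate at most $R$.

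The function $\mathcal L$ is nonincreasing. Our lower bounds use only the states, so they hold for any method of masking the inputs.

Define
$$
M_F(z):=z(I-zA_F)^{-1}B,\qquad M:=M_0,\qquad g_F:=(I-FM)^{-1}.
$$
Equation (1) gives $\hat x=M(\hat u+F\hat x)$, and therefore
$$
\hat x=M_F\hat u,\qquad M_F=Mg_F. \tag{2}
$$

## III. Private Experiments for Systems Without Disturbance

We first show that the input must grow at least as fast as the plant. We then construct private experiments and prove a lower bound for several inputs.

### A. Experiments slower than the plant

**Proposition 1.** If $R<\rho$, then $\mathcal L(R)=1$.

*Proof.* Fix a design of rate at most $R$. By continuity, some $F$ with $\|F\|<s$ gives $A_F$ an eigenvalue $\lambda$ with $|\lambda|>R$. By controllability, $M_F$ has a pole at $1/\lambda$, and so does $M_Fb$ for some real vector $b$.

The function $M_F\hat u$ is almost surely meromorphic and not identically zero on $|z|<1/R$. By Fubini's theorem, there is a real vector $v$ such that $\phi:=v^\top M_Fb$ has a pole at $1/\lambda$ and $v^\top M_F\hat u\not\equiv0$ almost surely. Under $F+tbv^\top$, we have
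$$
v^\top\hat x=\frac{v^\top M_F\hat u}{1-t\phi}.
$$

For each small $t>0$, the equation $\phi(z)=1/t$ has a solution $z_t$ near $1/\lambda$, with $|z_t|<1/R$ and $\det(I-z_tA_F)\neq0$. The numerator has countably many zeros, so it shares a zero with $1-t\phi$ for only countably many $t$. Fubini's theorem gives a fixed small $t$, with $F+tbv^\top\in\mathcal F$, for which almost surely no cancellation occurs.

The series $\det(I-zA_F)\,v^\top\hat x(z)$ then has radius of convergence at most $|z_t|$ under $F+tbv^\top$. Under $F$, its radius is at least $1/R$. The two laws of the state sequence are mutually singular. $\square$

### B. Experiments with a secret filter

A *filter* is a random real $m\times m$ series $\Psi$, with $\Psi(0)=I$, that converges almost surely on $|z|<1/R$. We call it *regular* if $|\Psi|_{1/R}$ and $|\Psi^{-1}|_{1/R}$ have finite expectations. Consider the design
$$
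\hat u=\Psi\hat w,\qquad w(t)\sim\mathcal N(0,\sigma^2R^{2t}I),\qquad (F_1)_{ij}\sim\mathcal N(0,\tau^2), \tag{3}
$$
with any $G_1$ such that $I+G_1$ is invertible. All these random choices are independent.

**Lemma 2.** The design (3) satisfies Assumption 2, has rate at most $R$, and obeys
$$
\varepsilon_\infty\le\Lambda(\Psi)+\frac{s\sqrt m}{\tau},\qquad \Lambda(\Psi):=\sup_{F,F'\in\mathcal F}\mathrm{TV}(g_F\Psi,g_{F'}\Psi).
$$
In particular, $\mathcal L(R)\le\Lambda(\Psi)$.

*Proof.* The series $\hat u$ converges on $|z|<1/R$, and each finite segment of $u$ has a density. This proves the first two claims. Next,
$$
V_0=(I+G_1)^{-1}B^\top\big(X_1-(A+B(F+F_1))X_0\big).
$$
By (2), $\mathcal I_T$ is thus a fixed function of the independent objects $g_F\Psi$, $w$, $F+F_1$ and $G_1$. Apply Lemma 1(i) to $F+F_1$, using $\|F-F'\|_{\rm F}\le2s\sqrt m$. $\square$

*Remark 1.* For $T\ge(m+1)(n+1)-1$, the input (3) is almost surely persistently exciting of order $n+1$. For a controllable system, this implies that $[X_0^\top\ U_0^\top]^\top$ has full row rank [15, Cor. 2]. Cloud can therefore compute a stabilizing controller as in [1].

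For a single input, filters commute, and taking logarithms turns the problem into additive masking.

**Proposition 2.** Let $m=1$ and $R\ge\rho$. Let $\omega_k$ be independent standard Gaussians and $\beta>0$. Then
$$
\Psi(z):=\exp\Big(\beta\sum_{k\ge1}\omega_k(\rho z)^k\Big)
$$
is a filter with $\Lambda(\Psi)\le2n/\beta$. It is regular if $R>\rho$.

*Proof.* The exponent converges almost surely on $|z|<1/\rho$. Regularity for $R>\rho$ follows from $|\Psi^{\pm1}|_{1/R}\le\exp(\beta\sum_k|\omega_k|(\rho/R)^k)$. Since $g_F=\det(I-zA)/\det(I-zA_F)$,
$$
\log g_F-\log g_{F'}=\sum_{k\ge1}\frac{\operatorname{tr}A_F^k-\operatorname{tr}A_{F'}^k}{k}\,z^k .
$$
Changing the plant therefore shifts $\omega_k$ by at most $2n/(\beta k)$. Lemma 1(i) completes the proof. $\square$

For several inputs, changing one coefficient of the filter disturbs all higher coefficients through commutators. The next lemma controls the accumulated effect. Its proof is in the Appendix.

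**Lemma 3.** For each $m$ and $\eta\in(0,1]$, there is a random real $m\times m$ series $\Phi$, with $\Phi(0)=I$, such that:

(i) $\mathbb E|\Phi^{\pm1}|_{e^{-\eta}}<\infty$.

(ii) For every path $(g_t)_{t\in[0,1]}$ of real $m\times m$ series with $g_t(0)=I$ and continuously differentiable coefficients,
$$
\mathrm{TV}(g_1\Phi,g_0\Phi)\le C\sqrt{\frac m\eta}\int_0^1\|g_t^{-1}\dot g_t\|_1\,dt ,
$$
where $\|\cdot\|_1$ is the norm $\|\cdot\|_r$ with $r=1$.

**Proposition 3.** Let $\eta\in(0,1]$ and $R':=e^{-\eta}R>\rho$. Define the Gramian
$$
W_F:=\sum_{k\ge1}(R')^{-2k}A_F^{k-1}BB^\top(A_F^\top)^{k-1}.
$$
Then $\Psi(z):=\Phi(R'z)$ is a regular filter, and
$$
\Lambda(\Psi)\le\frac{Cms}{\sqrt\eta}\max_{F\in\mathcal F}\|W_F\|^{1/2}.
$$

*Proof.* Regularity is Lemma 3(i). Let $F_t:=F+t(F'-F)$. By (2),
$$
g_{F_t}^{-1}\tfrac{d}{dt}g_{F_t}=(F'-F)M_{F_t},
$$
and
$$
\|(F'-F)M_{F_t}\|_{1/R'}^2=\operatorname{tr}\big((F'-F)W_{F_t}(F'-F)^\top\big)\le4ms^2\|W_{F_t}\|.
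$$
Apply Lemma 3(ii) to the path $g_{F_t}(z/R')$. $\square$

*Remark 2.* Neither filter requires a model. The filter in Proposition 3 depends only on $m$, $R$ and $\eta$. In Proposition 2, $\rho$ can be replaced throughout by any known upper bound.

### C. A lower bound for several inputs

Cloud can evaluate $\hat x$ at about $m/2$ points and form the subspace spanned by the values. We show that this subspace is correlated with the plant, whatever the law of the input.

**Proposition 4.** Let $m\ge2$, and suppose that $R>0$ is not an eigenvalue of $A$. Then
$$
\mathcal L(R)\ge c\min\big\{1,\ ms\,\sigma_{\min}\big((RI-A)^{-1}B\big)\big\}.
$$

*Proof.* By Proposition 1, we may assume $R\ge\rho$. Fix a design of rate at most $R$ and write $\epsilon:=\varepsilon_\infty$. Then $\hat x$ converges on $|z|<1/R$ under every plant. Note that $M(1/R)=(RI-A)^{-1}B$, and put
$$
L:=M(1/R)^\dagger,\qquad \theta:=\min\{1/8,\ s/\|L\|\},\qquad k:=\lfloor m/2\rfloor .
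$$
We use the plants $F=HL$, where $H\in\mathbb R^{m\times m}$ and $\|H\|\le\theta$. They belong to $\mathcal F$.

*Step 1: The statistic.* On a short real interval to the left of $1/R$, we have $\|(LM(z))^{-1}-I\|\le1/12$. By A2.2 and analyticity, the values of $\hat u$ on this interval span $\mathbb R^m$ almost surely. Hence the Gram determinant of $\hat u(z_1),\dots,\hat u(z_k)$ is a nonzero analytic function of $(z_1,\dots,z_k)$. By Fubini's theorem, we can fix points $z_j$ in the interval such that the vectors $u_j:=\hat u(z_j)$ are almost surely linearly independent.

Cloud computes $\zeta_j:=L\hat x(z_j)$ and $Z:=[\zeta_1\ \cdots\ \zeta_k]$. Let $\Pi:=I-ZZ^\dagger$ if $Z$ has rank $k$. Otherwise, let $\Pi$ be a fixed orthogonal projector of rank $m-k$. With $K_j:=LM(z_j)$, the relation $\zeta_j=K_j(u_j+H\zeta_j)$ gives
$$
\zeta_j=S_ju_j,\qquad S_j:=(K_j^{-1}-H)^{-1}. \tag{4}
$$
We use (4) to define $\Pi$ for all $\|H\|<1/4$. On this ball, $\|S_j-I\|\le1/2$.

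*Step 2: A divergence identity.* Fix independent vectors $u_j$, and regard $\Pi$ as a vector field in the variable $H$. The Gram determinant of the $\zeta_j$ is rational in $H$, and is nonzero at $H=-tI$ for large $t$. Hence
$$
\mathcal O:=\{H:\|H\|<1/4,\ \operatorname{rank}Z=k\}
$$
is open and has full measure in the ball.

Since $\Pi\zeta_j=0$, replacing $H$ by $H+t\Pi$ leaves each $\zeta_j$ unchanged. The flow of $\Pi$ is therefore $H\mapsto H+t\Pi(H)$, and it stays in $\mathcal O$ until it leaves the ball.

Let $p_j^\top$ be the rows of $Z^\dagger$. Differentiating (4) gives $d\zeta_j=S_j\,dH\,\zeta_j$, so
$$
d\Pi=-\sum_{j=1}^k\Big(\Pi S_j\,dH\,\zeta_jp_j^\top+\big(\Pi S_j\,dH\,\zeta_jp_j^\top\big)^\top\Big).
$$
As a linear map of $dH$, the first term in the parentheses has trace $\operatorname{tr}(\Pi S_j)\,p_j^\top\zeta_j=\operatorname{tr}(\Pi S_j)$. The second has trace $\zeta_j^\top\Pi S_jp_j=0$. Thus $\operatorname{div}\Pi$ is bounded on $\mathcal O$, and
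$$
-\operatorname{div}\Pi=\sum_{j=1}^k\operatorname{tr}(\Pi S_j)\ge\frac{k(m-k)}2\ge\frac{m^2}9 . \tag{5}
$$

*Step 3: A bounded test.* Let $H$ be independent of the input, with independent $\mathcal N(0,\gamma^2)$ entries, where $\gamma:=\theta/(16\sqrt m)$. Denote its density by $\varphi$. Define
$$
h(H,\Pi):=\Big(1-\frac{\|H\|+|\operatorname{tr}(H\Pi)|}{\theta}\Big)_+,\qquad
f:=\partial h-\frac{\operatorname{tr}(H\Pi)}{\gamma^2}\,h,
$$
where $\partial h$ is the right derivative of $h(H+t\Pi,\Pi)$ at $t=0$. Both functions vanish for $\|H\|>\theta$. Since $|\partial h|\le m/\theta$ and $h\,|\operatorname{tr}(H\Pi)|\le\theta/4$, we have $|f|\le65m/\theta$.

We compare two laws of $(H,\Pi)$. Under $\mathsf Q$, the projector is generated by the plant $F=0$. Under $\mathsf P$, it is generated by $F=HL$ when $\|H\|\le\theta$, and by $F=0$ otherwise. These laws are within total variation distance $\epsilon$.

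Under $\mathsf Q$, the matrices $H$ and $\Pi$ are independent. Gaussian integration by parts gives $\mathbb E_{\mathsf Q}f=0$. Moreover, $\mathbb E\|H\|\le\theta/8$ and $\mathbb E_{\mathsf Q}|\operatorname{tr}(H\Pi)|\le\theta/16$. Hence $\mathbb E_{\mathsf Q}h\ge3/4$, and $\mathbb E_{\mathsf P}h\ge3/4-\epsilon$.

Under $\mathsf P$, condition on the input and change variables in $\int_{\mathcal O}h\varphi$ by the flow of Step 2. This is valid for small times because $h$ is supported in $\|H\|\le1/8$. The divergence is bounded, and $h\varphi$ is uniformly Lipschitz along the flow. We may therefore take the right derivative at time zero under the integral, which gives $\int_{\mathcal O}(f+h\operatorname{div}\Pi)\varphi=0$. By (5),
$$
\frac{130\,m}{\theta}\,\epsilon\ \ge\ \mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f\ \ge\ \frac{m^2}{9}\Big(\frac34-\epsilon\Big).
$$
Consequently $\epsilon\ge\min\{1/4,\ m\theta/2340\}$, which proves the claim. $\square$

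Combining these propositions gives our answer to Problem 1.

**Theorem 1.** Consider system (1) under Assumptions 1 and 2.

(i) *One input:* If $m=1$, then $\mathcal L(R)=1$ for $R<\rho$ and $\mathcal L(R)=0$ for $R\ge\rho$.

(ii) *Several inputs:* If $m\ge2$, then for every $R>0$,
$$
\mathcal L(R)\ge c\min\Big\{1,\frac{ms}{R+\|A\|}\Big\}.
$$

(iii) *Sharpness:* If $m\ge2$ and $R\ge6(\|A\|+s)$, then
$$
c\min\{1,ms/R\}\le\mathcal L(R)\le C\min\{1,ms/R\}.
$$

*Proof of (i):* Combine Proposition 1, Lemma 2 and Proposition 2, and let $\beta\to\infty$.

*Proof of (ii):* Apply Proposition 4 with $\sigma_{\min}((RI-A)^{-1}B)\ge1/(R+\|A\|)$. If $R$ is an eigenvalue of $A$, approach it from above and use monotonicity of $\mathcal L$.

*Proof of (iii):* The lower bound follows from (ii). For the upper bound, take $\eta=1$ in Proposition 3. Then $R'\ge2(\|A\|+s)\ge2\|A_F\|$, so $\|W_F\|\le C/R^2$. Apply Lemma 2. $\square$

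In particular, for $m\ge2$ and all sufficiently small $\epsilon$, the optimal rate for leakage $\epsilon$ lies between $cms/\epsilon$ and $Cms/\epsilon$.

*Remark 3.* Experiments that use feedback fall outside A2.1. One such experiment, proposed in [1, Remark 2], applies a plant-independent key $F_1$ to the physical system. Suppose that its data have full rank almost surely and its leakage is at most $\epsilon$. Cloud then learns $\bar A=A_F+BF_1$, and passing from $F=0$ to $F=sB^\top$ shifts $\operatorname{tr}\bar A$ by $ms$. Hence $\operatorname{tr}\bar A$ lies in any given half-open interval of length $ms$ with probability at most $\epsilon$. The probability that $\bar A$ has spectral radius at most $R$ is therefore at most $\epsilon(1+2nR/(ms))$. For small $\epsilon$, this experiment is unstable with high probability even when $m=1$.

## IV. Private Experiments for Systems With Disturbance

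A growth rate is an asymptotic quantity, so Theorem 1 does not by itself exclude a mild experiment of finite length. We now fix $T$ and consider
$$
x(t+1)=A_Fx(t)+Bu(t)+d(t), \tag{6}
$$
with a possibly nonzero initial state.

**Assumption 3.** The joint law of $(x(0),u,d)$ does not depend on $F$.

This includes the case $d=0$.

**Proposition 5.** Let $m\ge2$, $\alpha\in(0,1)$, and let Assumption 3 hold. There is $\kappa>0$, depending only on $n$ and $\alpha$, with the following property. If $T\ge1$, $\epsilon>0$ and
$$
\varepsilon_T\le\epsilon\le\frac{\kappa s}{s+\|A\|},
$$
then, under every $F\in\mathcal F$, with probability at least $1-\alpha-\epsilon$,
$$
\|x(T)\|\ge\Big(\frac{\kappa s}{\epsilon}\Big)^{T-t}\|x(t)\|\qquad\text{for all }0\le t<T. \tag{7}
$$

*Proof.* It suffices to prove (7) with probability $1-\alpha$ for $F=0$. Identify trajectories with series modulo $z^{T+1}$, and let $\mu$ be their law for $F=0$.

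Take orthogonal unit vectors $b\in\operatorname{im}B$ and $v\in\mathbb R^n$. For the same $(x(0),u,d)$, the trajectory of the plant $A+sbv^\top$ is mapped to that of $A$ by
$$
\mathcal S:=I-sz(I-zA)^{-1}bv^\top .
$$
Hence $\mathrm{TV}(\mathcal S\mu,\mu)\le\epsilon$, and by iteration $\mathrm{TV}(\mathcal S^N\mu,\mu)\le N\epsilon$.

Let $\ell$ be a large constant, to be chosen from $n$ and $\alpha$. Set
$$
N:=\lfloor\alpha/(4\epsilon)\rfloor,\qquad r:=\ell/(Ns).
$$
For $\kappa\le\alpha/4$, we have $N\ge\alpha/(8\epsilon)$. Thus $r\le8\ell\epsilon/(\alpha s)$ and $r\|A\|\le8\ell\kappa/\alpha$.

Put $\chi:=sz\,v^\top(I-zA)^{-1}b$. Since $v^\top b=0$, we have $N|\chi|_r\le2\ell r\|A\|$ when $r\|A\|\le1/2$. The identity
$$
\mathcal S^N=I-sz(I-zA)^{-1}bv^\top\sum_{i=0}^{N-1}(1-\chi)^i
$$
then yields
$$
|\mathcal S^N-I+Nsz\,bv^\top|_r\le\ell\big((1+2r\|A\|)e^{2\ell r\|A\|}-1\big)\le1, \tag{8}
$$
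provided $\kappa$ is small in terms of $\ell$ and $\alpha$.

Let $\hat x_-$ be the trajectory with its last sample removed, and define
$$
\mathcal B:=\{r^T\|x(T)\|<\|\hat x_-\|_r\}.
$$
Outside $\mathcal B$, inequality (7) holds if $\kappa\le\alpha/(8\ell)$. On $\mathcal B$, we have $\|\hat x\|_r\le\sqrt2\|\hat x_-\|_r$. By (8), $\mathcal S^N\hat x$ is then the sum of a trajectory parallel to $b$, of norm $\ell\|v^\top\hat x_-\|_r$, and a remainder of norm at most $3\|\hat x_-\|_r$.

It remains to show that $\mu(\mathcal B)\le\alpha$. Let $q:=\lceil4/\alpha\rceil$. Since $m\ge2$, there are unit vectors $b_1,\dots,b_q$ in a plane within $\operatorname{im}B$, with consecutive angles $\pi/q$. Define $\delta>0$ by $2\delta^2=1-\cos(\pi/q)$, and put
$$
\mathcal C_i:=\{\hat x:\|(I-b_ib_i^\top)\hat x\|_r<\delta\|\hat x\|_r\}.
$$
These cones are disjoint, because $2I-b_ib_i^\top-b_jb_j^\top\succeq2\delta^2I$ for $i\ne j$.

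Fix $\hat x\in\mathcal B$. For at least $q-1$ indices $i$, we have $\hat x_-\notin\mathcal C_i$. For these indices, the quadratic form $v\mapsto\|v^\top\hat x_-\|_r^2$ on $b_i^\perp$ has an eigenvalue at least $\delta^2\|\hat x_-\|_r^2/n$. A uniformly random unit vector $v_i\in b_i^\perp$ therefore satisfies
$$
\|v_i^\top\hat x_-\|_r\ge\delta'\|\hat x_-\|_r
$$
with probability at least $1-\alpha/4$, for some $\delta'=\delta'(n,\alpha)>0$.

Choose $\ell$ so that $\delta(\ell\delta'-3)>3$. The last inequality then implies $\mathcal S_i^N\hat x\in\mathcal C_i$, where $\mathcal S_i$ is built from $(b_i,v_i)$. Consequently,
$$
(q-1)(1-\alpha/4)\,\mu(\mathcal B)\le\sum_{i=1}^q\mathbb E_{v_i}(\mathcal S_i^N\mu)(\mathcal C_i)\le1+qN\epsilon .
$$
Dividing by $q$ gives $(1-\alpha/4)^2\mu(\mathcal B)\le\alpha/2$, so $\mu(\mathcal B)\le\alpha$. $\square$

Thus, once a disturbance makes $\|x(1)\|$ of order $\bar d$, a private multi-input experiment must reach amplitude of order $\bar d(\kappa s/\epsilon)^{T-1}$ with high probability. The next result shows that, for fixed $n$ and small $\epsilon$, this base is of the right order. It also shows that a stable single-input system needs far less.

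**Theorem 2.** Consider (6) under Assumptions 1 and 3. Suppose that $(x(0),d)$ is independent of the designer's random choices, with $\|x(0)\|\le\bar d$ and $\|d(t)\|\le\bar d$ for some $\bar d>0$. For each $\epsilon\in(0,1)$ there is $D$, depending only on $(A,B,s,\epsilon)$, such that:

(i) *One input:* If $m=1$ and $\rho<1$, then for every $T$ some design has $\varepsilon_T\le\epsilon$ and $\mathbb E\|x(t)\|\le D\bar d\sqrt T$ for all $t$ and $F$.

(ii) *Several inputs:* If $m\ge2$, then some design has $\varepsilon_\infty\le\epsilon$ and $\mathbb E\|x(t)\|\le D\bar dR^t$ for all $t$ and $F$, where
$$
R=\max\{2,\ 6(\|A\|+s),\ Cms/\epsilon\}.
$$

*Proof.* In case (i), set $R=1$. In either case, Propositions 2 and 3 provide a regular filter and a value of $\tau$ with $\Lambda(\Psi)+s\sqrt m/\tau\le\epsilon/2$. Use the design (3), and put $\hat e:=(I-zA)^{-1}(x(0)+z\hat d)$. Then
$$
\hat x=\hat e+Mg_F\Psi\big(\hat w+\Psi^{-1}F\hat e\big).
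$$

Condition on $(\Psi,x(0),d)$. By Lemma 1(i), removing the shift $\Psi^{-1}F\hat e$ from the first $T$ samples costs, after averaging, at most
$$
\frac{s\bar d\,\nu_T}{2\sigma}\,|(I-zA)^{-1}|_{1/R}\ \mathbb E|\Psi^{-1}|_{1/R},\qquad \nu_T:=\Big(\sum_{t<T}R^{-2t}\Big)^{1/2},
$$
in total variation. Once the shift is removed, the argument of Lemma 2 applies conditionally on $(x(0),d)$. Therefore
$$
\varepsilon_T\le\epsilon/2+D'\bar d\,\nu_T/\sigma,
$$
with $D'$ independent of $T$, $\bar d$ and $\sigma$.

In case (i), $\nu_T=\sqrt T$, and we take $\sigma=2D'\bar d\sqrt T/\epsilon$. In case (ii), $\nu_T\le2$, and we take $\sigma=4D'\bar d/\epsilon$. Finally,
$$
\hat x=(I-zA_F)^{-1}\big(x(0)+z\hat d+zB\Psi\hat w\big).
$$
Since $R>\rho$, the norm $|(I-zA_F)^{-1}|_{1/R}$ is bounded on $\mathcal F$. As $R\ge1$ and $\Psi$ is regular, $\mathbb E\|x(t)\|$ is at most a constant times $(\bar d+\sigma)R^t$. $\square$

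## V. Case Study

### A. The batch reactor

The batch reactor in [1] is controllable and unstable, and it has two inputs. Normalize its input coordinates and take it as the center of the family, with any $s>0$.

By Proposition 1, every bounded open-loop experiment from rest that excites both inputs has leakage tending to one as $T$ grows. By Theorem 1, faster inputs reduce the optimal leakage only in proportion to $s/R$. These conclusions hold for every key. They concern long records, and our constants are too crude to give useful numbers at the horizon $T=20$ used in [1].

### B. Autoregressive plants

Propositions 3 and 4 can also match at rate one. Let $n=mp$, let $A$ be the block downward shift with $p$ blocks, and let $B=[I\ 0\ \cdots\ 0]^\top$. The family consists of the autoregressions of order $p$ whose coefficient matrix has norm at most $s$.

For $m=1$, we have $\rho\le1$ exactly when $s\sqrt n\le1$. Indeed, $s\sqrt n$ is the largest sum of absolute coefficients, and it is attained by equal positive coefficients. Hence $\mathcal L(1)=0$ for $s\sqrt n\le1$, and $\mathcal L(1)=1$ otherwise.

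For $m\ge2$, we have instead
$$
c\min\{1,s\sqrt{mn}\}\le\mathcal L(1)\le C\min\{1,s\sqrt{mn}\}.
$$
The lower bound is Proposition 4, since $\sigma_{\min}((I-A)^{-1}B)=\sqrt p$.

For the upper bound, we may assume $s\sqrt{mn}\le1/6$. Take $\eta=1/p$. On $|z|\le e^{1/p}$, we have $\|FM(z)\|\le es\sqrt p<1/2$. Hence $\rho<e^{-1/p}$ and $\|g_F(z)\|\le2$ on this disc. Parseval's identity gives
$$
v^\top W_Fv=\|v^\top Mg_F\|_{e^{1/p}}^2\le4e^2\|v\|^2 .
$$
Proposition 3 then yields $\mathcal L(1)\le Cms\sqrt p=Cs\sqrt{mn}$.

## VI. Conclusion

When states are sent to Cloud unchanged, the cost of hiding the state matrix in open loop depends on the number of inputs. Without disturbance, a single input only needs to match the growth of the plant. With two or more inputs, a small leakage $\epsilon$ requires a growth rate of order $ms/\epsilon$, and a secret filter attains this rate. We have not treated privacy of the input matrix or of the closed loop. General feedback experiments and the exact multi-input leakage at moderate rates remain open.

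## VII. Appendix: Proof of Lemma 3

*Step 1: Construction.* For $j\ge0$, put
$$
N_j:=2^j,\qquad a_j:=\eta N_j,\qquad \delta_j:=\min\{a_j^{1/2},a_j^{-1/2}\},\qquad
\gamma_j^2:=\frac{\delta_j^2}{mN_j}=\frac{\eta}{m\max\{1,a_j^2\}} .
$$
Then $\sum_j\delta_j<7$. Define $r_0:=1$ and $r_{j+1}:=r_je^{-\eta\delta_j/14}$, so that $r_j>e^{-\eta/2}$. With independent standard Gaussian $m\times m$ matrices $\Omega_k$, set
$$
Q_j(z):=\gamma_j\sum_{N_j\le k<2N_j}\Omega_k\,(z/r_j)^k,\qquad \Phi:=e^{Q_0}e^{Q_1}e^{Q_2}\cdots .
$$
We have
$$
|\Phi^{\pm1}|_{e^{-\eta}}\le\exp\Big(m^{-1/2}\sum_{k\ge1}\|\Omega_k\|e^{-\eta k/2}\Big),
$$
which is integrable by Lemma 1(ii). This proves (i).

At each point with $|z|=r_j$, the real and imaginary parts of $Q_j(z)$ each have independent, identically distributed Gaussian entries of variance at most $\delta_j^2/m$. Lemma 1(ii) and the inequality $e^{\delta y}-1\le\delta(e^y-1)$, valid for $\delta\in[0,1]$, give
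$$
\mathbb E\big(e^{2\|Q_j(z)\|}-1\big)^2\le C\delta_j^2 . \tag{9}
$$

*Step 2: Absorbing a perturbation.* Let $\xi$ be a deterministic series with $\xi(0)=0$ and $\|\xi\|_1<\infty$. Set $\xi_0:=\xi$. Given $\xi_j=O(z^{N_j})$, let $Y_j$ be its part of degree less than $2N_j$, and define
$$
\xi_{j+1}:=e^{-Q_j}\xi_je^{Q_j}-\int_0^1e^{-tQ_j}Y_je^{tQ_j}\,dt . \tag{10}
$$
Both $\xi_j$ and $Y_j$ depend only on $Q_0,\dots,Q_{j-1}$.

Write $\xi_{j+1}=\xi_j-Y_j+\Delta_j$. Each term of $\Delta_j$ contains a factor $Q_j$ and a factor $\xi_j$ or $Y_j$. Thus $\Delta_j$ and $\xi_{j+1}$ are $O(z^{2N_j})$, and the recursion continues. Pointwise on $|z|=r_j$,
$$
\|\Delta_j(z)\|_{\rm F}\le\big(e^{2\|Q_j(z)\|}-1\big)\big(\|\xi_j(z)\|_{\rm F}+\|Y_j(z)\|_{\rm F}\big).
$$

Put $e_j:=\mathbb E\|\xi_j\|_{r_j}^2$ and $y_j:=\mathbb E\|Y_j\|_{r_j}^2\le e_j$. Independence, (9) and Parseval's identity give $\mathbb E\|\Delta_j\|_{r_j}^2\le C\delta_j^2e_j$.

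The series $\xi_{j+1}$ and $Y_j$ have disjoint degrees, and their sum is $\xi_j+\Delta_j$. Moreover, passing from $r_j$ to $r_{j+1}$ multiplies the squared norm of $\xi_{j+1}$ by at most $(r_{j+1}/r_j)^{4N_j}=\exp(-2a_j\delta_j/7)$. Therefore
$$
\exp(2a_j\delta_j/7)\,e_{j+1}+y_j\le(1+C\delta_j)\,e_j . \tag{11}
$$

Since $\sum_j\delta_j<7$, inequality (11) implies $e_j\le Ce_0$. Summing it then gives $\sum_jy_j\le Ce_0$. If $a_j\ge2$, then $j\ge1$ and $a_{j-1}\delta_{j-1}=\sqrt{a_j/2}$, so (11) also gives
$$
y_j\le e_j\le Ce_0\exp\big(-\tfrac27\sqrt{a_j/2}\big).
$$
As the $a_j$ double at each step, these estimates yield
$$
\sum_j\frac{y_j}{\gamma_j^2}=\frac m\eta\sum_j\max\{1,a_j^2\}\,y_j\le\frac{Cm}{\eta}\|\xi\|_1^2 . \tag{12}
$$

*Step 3: Total variation.* Work modulo $z^{2^J}$, in the group of series with constant term $I$. The $k$th coefficient of $\Phi$ is a nonzero multiple of $\Omega_k$ plus a polynomial in the preceding matrices. Hence $(\Omega_k)_{1\le k<2^J}$ are global coordinates on this group, with constant Jacobian. The truncated $\Phi$ has a smooth density $\varphi$, proportional to $\exp(-\frac12\sum_k\|\Omega_k\|_{\rm F}^2)$. Left multiplication by a group element is triangular with unit diagonal in the coefficients, so it preserves Lebesgue measure.

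By the formula for the derivative of the matrix exponential, (10) states that
$$
\xi_je^{Q_j}=\frac{d}{dt}\Big|_{t=0}e^{Q_j+tY_j}+e^{Q_j}\xi_{j+1}.
$$
These identities telescope. They show that the vector field $\Phi\mapsto\xi\Phi$ has coordinates
$$
\dot\Omega_k=\gamma_j^{-1}r_j^k\,[Y_j]_k,\qquad N_j\le k<2N_j .
$$
The derivative of $\varphi$ along this field is $-\Sigma_\xi\varphi$, where
$$
\Sigma_\xi:=\sum_{1\le k<2^J}\operatorname{tr}(\Omega_k^\top\dot\Omega_k).
$$
Each $\dot\Omega_k$ depends only on earlier blocks, so the summands are orthogonal martingale differences. By (12),
$$
\mathbb E\,\Sigma_\xi^2=\sum_{j<J}\frac{y_j}{\gamma_j^2}\le\frac{Cm}{\eta}\|\xi\|_1^2 .
$$

Finally, $g_t\Phi$ has density $\varphi(g_t^{-1}\,\cdot)$, and $\frac{d}{dt}g_t^{-1}=-(g_t^{-1}\dot g_t)g_t^{-1}$. The time derivative of this density therefore has $L^1$ norm $\mathbb E|\Sigma_\xi|$, with $\xi=g_t^{-1}\dot g_t$. Integrating over $t$ and using the Cauchy–Schwarz inequality proves (ii) modulo $z^{2^J}$, with a constant independent of $J$. Letting $J\to\infty$ completes the proof. $\square$

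## References

[1] T. Hosseinalizadeh and N. Monshizadeh, "Preserving privacy in cloud-based data-driven stabilization," arXiv:2410.17353, 2024.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] A. Sultangazin and P. Tabuada, "Symmetries and isomorphisms for privacy in control over the cloud," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] N. Schlüter, P. Binfet, and M. Schulze Darup, "Cryptanalysis of random affine transformations for encrypted control," *IFAC World Congress*, 2023.

[5] T. Hosseinalizadeh, N. Schlüter, M. Schulze Darup, and N. Monshizadeh, "Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge," arXiv:2401.05835, 2024.

[6] H. B. Mann and A. Wald, "On the statistical treatment of linear stochastic difference equations," *Econometrica*, vol. 11, 1943.

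[7] K. Poe, U. K. R. Tadipatri, B. D. Haeffele, and R. Vidal, "BLISS: Global blind identification of linear systems with sparse inputs," arXiv:2604.00520, 2026.

[8] I. Ziemann and H. Sandberg, "Parameter privacy versus control performance: Fisher information regularized control," *American Control Conference*, 2020.

[9] X. Mao and J. He, "Unidentifiability of system dynamics: Conditions and controller design," arXiv:2308.15493, 2023.

[10] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[11] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[12] B. K. Driver, "Integration by parts and quasi-invariance for heat kernel measures on loop groups," *J. Funct. Anal.*, vol. 149, 1997.

[13] J. Moser, "A rapidly convergent iteration method and non-linear differential equations II," *Ann. Scuola Norm. Sup. Pisa*, vol. 20, 1966.

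[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.
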